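# Second-Order Criteria for Convexity of Closed Connected Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed connected subset $S$ of a Banach space is shown to be convex if and only if it satisfies a first-order nondegeneracy condition and, for each fixed $x\in S$, the distance from $y-x$ to the Clarke tangent cone at $x$ is $o(\|y-x\|^2)$ as $y\to x$ in $S$. The nondegeneracy condition can be omitted if $S$ has an interior point or the space is finite-dimensional. In every infinite-dimensional Banach space it is needed for some compact sets. As an application, we characterize the closed convex sets that have convex images under a given closed $C^1$ embedding.

## 1. INTRODUCTION

Let $C$ be a closed convex set in a Banach space and let $F$ be a smooth embedding. Can one decide whether $F(C)$ is convex from the second-order Taylor expansions of $F$, taken at one point of $C$ at a time?

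If $C$ is bounded by a smooth hypersurface, this is a question about the second fundamental form. Reißig [18] answered it for sublevel sets of $C^{1,1}$ submersions. However, many convex sets have no interior points; an example is the set of controls $u\in L^2(0,1)$ with $|u(t)|\le1$. To treat them one needs a curvature test for convexity that applies to general closed sets.

Ledyaev [15, Theorem 1.1] proved that a closed subset $S$ of a Banach space is convex if and only if
$$S\subset x+T_S(x)\qquad\forall\,x\in S,\tag{1.1}$$
where $T_S$ is either the Bouligand tangent cone $T^{\mathrm B}_S$ or the Clarke tangent cone $T_S^{\mathrm C}$. He also gave versions with Clarke normals and, in uniformly convex spaces, with proximal normals. These conditions compare the cone at $x$ with the whole set, and they allow no error.

We show that it suffices to have (1.1) to second order at each point, provided that $S$ is connected and nondegenerate.

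**Theorem 1.1.** *For a nonempty closed connected subset $S$ of a Banach space $\mathbb X$, the following are equivalent:*

(i) *$S$ is convex;*

(ii) *at every $x\in S$ one has $\theta_S(x)=0$ and*
$$\underline Dd_S(x;y-x)=o(\|y-x\|^2)\qquad\text{as } S\ni y\to x;\tag{1.2}$$

(iii) *at every $x\in S$ one has $\theta_S(x)<1$ and*
$$\operatorname{dist}\bigl(y-x,T_S^{\mathrm C}(x)\bigr)=o(\|y-x\|^2)\qquad\text{as } S\ni y\to x;\tag{1.3}$$

(iv) *at every $x\in S$ one has $\theta_S(x)<1$ and $\kappa_S(x)=0$.*

*If $\mathbb X$ is reflexive and has the Kadec–Klee property, these statements are also equivalent to the following one:*

(v) *for every $x\in S$ and $\varepsilon>0$ there is a neighborhood $V$ of $x$ such that, whenever $u\in S\cap V$ is a nearest point of $S$ to some $z\notin S$, there is $\zeta\in\mathbb X^*$ with*
$$\|\zeta\|=1,\qquad\langle\zeta,z-u\rangle=\|z-u\|,\qquad\langle\zeta,y-u\rangle\le\varepsilon\|y-u\|^2\quad\forall\,y\in S\cap V.\tag{1.4}$$

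In this theorem $\underline Dd_S$ is the lower Dini derivative of the distance function $d_S$. The left-hand side of (1.2) does not exceed $\operatorname{dist}(y-x,T_S^{\mathrm B}(x))$. The first-order quantity $\theta_S$ is defined by
$$\theta_S(x):=\limsup_{\substack{u,y\to x\\ u,y\in S,\ u\ne y}}\frac{\underline Dd_S(u;y-u)}{\|y-u\|},$$
where upper limits of this kind are taken to be $0$ at isolated points. Every closed set satisfies $\theta_S\le1$, so the condition $\theta_S<1$ excludes only the extreme value.

The second-order quantity $\kappa_S$ is defined through the normals that form the Clarke generalized gradient of $d_S$:
$$\kappa_S(x):=\liminf_{r\to+0}\frac1{r^2}\sup\bigl\{\langle\zeta,y-x\rangle:\ \zeta\in\partial_{\mathrm C}d_S(x),\ y\in S,\ \|y-x\|\le r\bigr\}.$$
The second-order conditions in (ii)–(iv) require no uniformity in $x$. In (iv), one sequence of radii, depending on $x$, is enough.

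The next theorem describes the role of nondegeneracy.

**Theorem 1.2.** *Let $\mathbb X$ be a Banach space.*

(a) *A closed connected set $S\subset\mathbb X$ with nonempty interior is convex if $\kappa_S=0$ on $S$, and in particular if* (1.3) *holds at every $x\in S$.*

(b) *If $\dim\mathbb X<\infty$, then every closed connected set that satisfies* (1.3) *at each of its points is convex.*

(c) *If $\dim\mathbb X=\infty$, then there is a compact connected nonconvex set $S\subset\mathbb X$ such that each $x\in S$ has a neighborhood $V$ with $S\cap V\subset x+T_S^{\mathrm C}(x)$, and $\theta_S=0$ at all points but one.*

We also prove a criterion that does not presuppose connectedness and contains the sufficiency of (1.1) as a special case (Corollary 3.1). Corollary 3.2 shows that, where $\theta_S<1$, pointwise bounds on $\kappa_S$ yield locally uniform quadratic estimates with asymptotically the same constant.

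Global tangential criteria were studied before [15] by Borwein and O'Brien [6], Borwein [4], and Borwein and Strojwas [7]. Local criteria begin with Tietze and Nakajima. In the form due to Klee [13], their theorem says that a closed connected locally convex set is convex. Another theorem of Tietze says that an open connected set is convex if it is locally supported by a hyperplane at each boundary point [21, Theorem 4.10]. Theorem 1.2 gives second-order counterparts of the latter result for closed sets, and part (c) shows that the literal counterpart is false in infinite dimensions. For further local criteria see Weber and Reißig [22].

Quadratic estimates that are *uniform* in the base point are familiar from the theory of positive reach and prox-regularity [12, 17, 19] and from the modulus of nonconvexity of Balashov and Repovš [3]. The equality $\theta_S=0$ is a tangential form of subsmoothness [2]. Recently Phat and Rockafellar [16] characterized locally convex closed subsets of $\mathbb R^n$ through variational convexity, a notion that also involves inequalities uniform over nearby points and normals. Our main point is that second-order information at individual points suffices, for nondegenerate sets in any Banach space.

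The one-dimensional model for the argument is Schwarz's theorem on the second symmetric derivative, which is proved by a maximum principle. We apply a maximum principle to the function $x\mapsto D^\circ d_S(x;y-x)$, which measures the failure of (1.1) for a fixed $y$.

Section 2 collects notation and auxiliary results. Theorems 1.1 and 1.2 are proved in Sections 3 and 4. Section 5 answers the question about images.

## 2. NOTATION AND AUXILIARY RESULTS

All spaces are real, $B$ is the closed unit ball, and $S\subset\mathbb X$ is nonempty and closed. We call $S$ *locally convex at* $x\in S$ if $S\cap V$ is convex for some neighborhood $V$ of $x$. The *Kadec–Klee property* means that weak and norm convergence of sequences coincide on the unit sphere.

At $x\in S$, the lower Dini derivative and the Clarke derivative of $d_S$ are
$$\underline Dd_S(x;v)=\liminf_{t\to+0}\frac{d_S(x+tv)}t,\qquad D^\circ d_S(x;v)=\limsup_{S\ni u\to x,\ t\to+0}\frac{d_S(u+tv)}t.\tag{2.1}$$
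To get the second formula from the usual definition, replace a base point $z$ by a point $u\in S$ with $\|z-u\|\le d_S(z)+t^2$. The cones $T_S^{\mathrm B}(x)$ and $T_S^{\mathrm C}(x)$ are the zero sets of these two functions of $v$.

Both functions are 1-Lipschitz in $v$, and $0\le\underline Dd_S(x;v)\le D^\circ d_S(x;v)\le\|v\|$. Moreover, $D^\circ d_S$ is upper semicontinuous in $(x,v)$, and $D^\circ d_S(x;\cdot)$ is the support function of $\partial_{\mathrm C}d_S(x)$ [9]. Hence
$$\kappa_S(x)=\liminf_{r\to+0}r^{-2}\sup_{y\in S\cap(x+rB)}D^\circ d_S(x;y-x).\tag{2.2}$$
By (2.1) and (2.2), the equality $\kappa_S(x)=0$ persists under equivalent renorming.

We use the following known results.

- **Ekeland's principle** [11]. Let $\Phi$ be upper semicontinuous and bounded above on a closed set $M\subset\mathbb X$, and let $x_0\in M$, $\eta>0$. Then some $\bar x\in M$ satisfies $\Phi(\bar x)\ge\Phi(x_0)$ and $\Phi(x)\le\Phi(\bar x)+\eta\|x-\bar x\|$ on $M$.
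- **Klee's theorem** [13]. A closed connected set that is locally convex at each of its points is convex.
- **Lau's theorem** [14, 5]. In a reflexive space with the Kadec–Klee property, the points that have a nearest point in $S$ are dense.
- **The drop theorem** [10]. If a closed ball $D$ lies at positive distance from a nonempty closed set $Z$, then $\operatorname{co}(D\cup\{a\})\cap Z=\{a\}$ for some $a\in Z$.
- **Nagumo's theorem** [1]. Let $M\subset\mathbb R^n$ be locally closed and let $g:M\to\mathbb R^n$ be continuous with $g(u)\in T_M^{\mathrm B}(u)$. Then $\gamma'=g(\gamma)$ has a local forward solution in $M$ from every point of $M$.
- **Schwarz's theorem** [23]. A continuous function on an interval is affine if $f(t+h)+f(t-h)-2f(t)=o(h^2)$ at each interior point $t$.

The first lemma is a viability result. Its proof is an ordering argument of Brézis–Browder type [8].

**Lemma 2.1.** *Let $\bar x\in S$, $y\in\mathbb X$, $h>0$, and let $b:[0,h]\to(0,\infty)$ be continuous. Put*
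$$\beta(s):=\int_0^sb(\tau)\,d\tau,\qquad Z(s):=\frac{\bar x+sy+\beta(s)B}{1+s}.$$
*If $\underline Dd_S(x;y-x)<b(s)$ for all $s\in[0,h)$ and $x\in S\cap Z(s)$, then $S\cap Z(h)\neq\varnothing$.*

**Proof.** Let $\Delta(x,s):=(1+s)x-\bar x-sy$. On $S\times[0,h]$ write $(x,s)\preceq(x',s')$ if
$$\|\Delta(x',s')-\Delta(x,s)\|\le\beta(s')-\beta(s).$$
This relation is reflexive, transitive and closed, and it implies $s\le s'$. Also, $x\in Z(s)$ if and only if $(\bar x,0)\preceq(x,s)$.

Start from $(x_0,s_0)=(\bar x,0)$. Choose $(x_{n+1},s_{n+1})\succeq(x_n,s_n)$ so that $s_{n+1}$ is within $1/(n+1)$ of the supremum of its admissible values. Then $s_n$ converges and $\Delta(x_n,s_n)$ is a Cauchy sequence. So $(x_n,s_n)$ converges to a pair $(x,s)$ that succeeds every term. By construction, each successor $(x',s')$ of $(x,s)$ has $s'=s$.

Suppose that $s<h$, and pick $b'$ with $\underline Dd_S(x;y-x)<b'<b(s)$. There are arbitrarily small $\lambda>0$ and vectors $w\in b'B$ such that $x':=x+\lambda(y-x+w)\in S$. For $s':=(s+\lambda)/(1-\lambda)>s$ we have
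$$\Delta(x',s')-\Delta(x,s)=(s'-s)w.$$
If $\lambda$ is small, then $s'<h$ and $(s'-s)b'\le\beta(s')-\beta(s)$. Thus $(x',s')\succeq(x,s)$, a contradiction. Hence $s=h$. □

If $b$ is constant, then $Z(s)=(1-t)\bar x+t(y+bB)$ with $t=s/(1+s)$. This case gives a quantitative form of Treiman's inclusion [20].

**Lemma 2.2.** *Let $V$ be open, $y\in\mathbb X$ and $\theta\ge0$. If $\underline Dd_S(x;y-x)\le\theta\|y-x\|$ for all $x\in S\cap V$, then the same inequality holds there for $D^\circ d_S$.*

**Proof.** Fix $x\in S\cap V$ and $b>\theta\|y-x\|$. Then $\underline Dd_S(u;y-u)<b$ for all $u\in S$ in a neighborhood of $x$. If $\bar x\in S$ is close to $x$ and $t$ is small, this neighborhood contains $Z(s)$ for all $s\le t/(1-t)$. Lemma 2.1 gives $d_S(\bar x+t(y-\bar x))\le tb$, so
$$d_S(\bar x+t(y-x))\le t\bigl(b+\|\bar x-x\|\bigr).$$
By (2.1), $D^\circ d_S(x;y-x)\le b$. □

## 3. PROOF OF THEOREM 1.1

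**3.1. A maximum principle.** The main step is the following estimate.

**Proposition 3.1.** *Let $y\in\mathbb X$, $\sigma>0$, $\theta\in[0,1)$ and $\kappa\ge0$. Let $N$ be a closed bounded convex set containing $y+\sigma B$. Put $e(x):=D^\circ d_S(x;y-x)$ and assume that*
$$e(x)<\sigma,\qquad e(x)\le\theta\|y-x\|,\qquad\kappa_S(x)\le\kappa\qquad\forall\,x\in S\cap N.$$
*Then*
$$e(x)\le\frac{(1+\theta)^2}{1-\theta}\,\kappa\,\|y-x\|^2\qquad\forall\,x\in S\cap N.\tag{3.1}$$
*If $\kappa=0$, then $[x,y]\subset S$ for every $x\in S\cap N$.*

**Proof.** Write $\rho(x):=\|y-x\|$. The right-hand side of (3.1) is continuous in $\theta$. We may therefore increase $\theta$ slightly and assume that $e(x)<\theta\rho(x)$ for $x\ne y$.

Suppose that (3.1) fails at $x_0\in S\cap N$. Choose numbers $A>A_1>\kappa(1+\theta)^2/(1-\theta)$ such that $m:=e(x_0)-A\rho(x_0)^2>0$, and put
$$\eta:=\tfrac12(A-A_1)(1-\theta)m.$$
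Apply Ekeland's principle to $e-A\rho^2$ on $S\cap N$. We obtain a point $\bar x\in S\cap N$ such that, with $\bar e:=e(\bar x)$ and $\bar\rho:=\rho(\bar x)$, we have $m\le\bar e<\theta\bar\rho$ and
$$e(x)\le\bar e+A\bigl(\rho(x)^2-\bar\rho^2\bigr)+\eta\|x-\bar x\|\qquad\forall\,x\in S\cap N.\tag{3.2}$$

We first show that $e$ decreases at a linear rate as one moves from $\bar x$ towards $y$. Let $\mu:=\min\{\sigma,\theta\bar\rho\}>\bar e$, and consider points $x\in S$ of the form
$$x=(1-t)\bar x+t(y+w),\qquad\|w\|\le\mu,\qquad t=\frac s{1+s},\quad s\ge0.\tag{3.3}$$
They belong to $N$ and satisfy
$$\rho(x)\le\bigl(1-t(1-\theta)\bigr)\bar\rho,\qquad\|x-\bar x\|\le t(1+\theta)\bar\rho.\tag{3.4}$$
Since $m\le\bar\rho$, we have $\eta\|x-\bar x\|\le(A-A_1)(1-\theta)t\bar\rho^2$. Hence (3.2) yields
$$e(x)\le\bar e-t\bar\rho^2\bigl[(A+A_1)(1-\theta)-At\bigr].$$
Put $c:=2A_1(1-\theta)\bar\rho^2$. Because $A+A_1>2A_1$ and $t/s\to1$ as $s\to0$, there is $h_0>0$ such that
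$$e(x)\le\bar e-cs\qquad\text{for all points (3.3) of $S$ with } s\le h_0.\tag{3.5}$$
We may also assume that $ch_0<\bar e$ and $\bar e+h_0^2\le\mu$.

Next we show that this decrease forces $\kappa_S(\bar x)>\kappa$. For $h\in(0,h_0]$ let
$$b(s):=\bar e+h^2-cs,\qquad s\in[0,h].$$
Then $0<b\le\mu$, so the points of the ball $Z(s)$ in Lemma 2.1 have the form (3.3). By (3.5), the lemma applies and gives a point $x_h\in S\cap Z(h)$. This means that
$$\bigl\|h(y-\bar x)-(1+h)(x_h-\bar x)\bigr\|\le\beta(h)=h\bar e+h^3-\tfrac12ch^2.$$
The function $D^\circ d_S(\bar x;\cdot)$ is positively homogeneous and 1-Lipschitz, and its value at $h(y-\bar x)$ is $h\bar e$. Therefore
$$(1+h)\,D^\circ d_S(\bar x;x_h-\bar x)\ge h\bar e-\beta(h)=\tfrac12ch^2-h^3.$$
By (3.4), $\|x_h-\bar x\|\le h(1+\theta)\bar\rho$. These two estimates hold for *every* small $h$, so (2.2) gives
$$\kappa_S(\bar x)\ge\frac c{2(1+\theta)^2\bar\rho^2}=\frac{A_1(1-\theta)}{(1+\theta)^2}>\kappa.$$
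This contradiction proves (3.1).

If $\kappa=0$, then $e=0$ on $S\cap N$. Apply Lemma 2.1 at a point $x\in S\cap N$ with any constant $b\in(0,\sigma]$. All the balls $Z(s)$ lie in $N$, so $d_S((1-t)x+ty)\le b$ for $t\in[0,1)$. Letting $b\to0$ and using the closedness of $S$, we get $[x,y]\subset S$. □

**Lemma 3.1.** *Let $x\in S$ and $\theta_S(x)<\theta<1$, and suppose that $\kappa_S\le\kappa$ on a neighborhood of $x$ in $S$. Then for some $\delta>0$*
$$D^\circ d_S(u;y-u)\le\frac{(1+\theta)^2}{1-\theta}\,\kappa\,\|y-u\|^2\qquad\forall\,u,y\in S\cap(x+\delta B).$$
*If $\kappa=0$, then $S$ is locally convex at $x$.*

**Proof.** Choose $\delta>0$ so that $\underline Dd_S(u;y-u)\le\theta\|y-u\|$ and $\kappa_S(u)\le\kappa$ for all $u,y\in S\cap(x+4\delta B)$. Let $y\in S\cap(x+\delta B)$. By Lemma 2.2, Proposition 3.1 applies with $N=y+2\delta B$ and $\sigma=2\delta$. Since $N\supset x+\delta B$, both assertions follow. □

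**3.2. Equivalence of the criteria.**

(i) ⇒ (ii), (iii). If $S$ is convex, then $d_S(u+t(y-x))\le t\|u-x\|$ for $u,x,y\in S$ and $t\in[0,1]$. Thus both derivatives in (2.1) vanish at $v=y-x$.

(ii) ⇒ (iv). Since $\theta_S(x)=0$, Lemma 2.2 gives $D^\circ d_S(x;y-x)=o(\|y-x\|)$ as $S\ni y\to x$. Given $v\in\mathbb X$, choose $t_k\to+0$ and $y_k\in S$ such that
$$t_k^{-1}\|x+t_kv-y_k\|\to\underline Dd_S(x;v).$$
Then $\|y_k-x\|=O(t_k)$, and
$$D^\circ d_S(x;v)\le t_k^{-1}D^\circ d_S(x;y_k-x)+t_k^{-1}\|x+t_kv-y_k\|\to\underline Dd_S(x;v).$$
So the two derivatives coincide at $x$, and (1.2) gives $\kappa_S(x)=0$.

(iii) ⇒ (iv). This follows from (2.2) and the inequality $D^\circ d_S(x;v)\le\operatorname{dist}(v,T_S^{\mathrm C}(x))$.

(iv) ⇒ (i). By Lemma 3.1, $S$ is locally convex at each of its points. Klee's theorem shows that it is convex.

(i) ⇒ (v). Separate $S$ from the open ball of radius $\|z-u\|$ centered at $z$. This gives a unit functional $\zeta$ with $\langle\zeta,y\rangle\le\langle\zeta,z\rangle-\|z-u\|$ for all $y\in S$. Taking $y=u$ shows that $\langle\zeta,z-u\rangle=\|z-u\|$. Hence $\langle\zeta,y-u\rangle\le0$ on $S$.

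(v) ⇒ (ii). We localize the argument used for proximal normals in [15]. Fix $x$ and $\varepsilon$, and choose $\delta>0$ with $x+4\delta B\subset V$. Let $u,y\in S\cap(x+\delta B)$, $\rho:=\|y-u\|$, $t\in(0,1/2)$ and $z:=u+t(y-u)$. We claim that
$$d_S(z)\le\varepsilon\rho^2(4t^2+t).\tag{3.6}$$

We may assume that $z\notin S$. By Lau's theorem there are points $z_n\to z$, $z_n\notin S$, with nearest points $p_n\in S$. Since $d_S(z)\le t\rho$,
$$\limsup_n\|u-p_n\|\le2t\rho,\qquad\limsup_n\|y-p_n\|\le\rho.$$
In particular, $p_n\in V$ for large $n$. With $\zeta_n$ given by (1.4),
$$d_S(z_n)=\langle\zeta_n,z_n-p_n\rangle\le\|z_n-z\|+(1-t)\varepsilon\|u-p_n\|^2+t\varepsilon\|y-p_n\|^2,$$
and (3.6) follows. Dividing (3.6) by $t$ and letting $t\to0$, we get $\underline Dd_S(u;y-u)\le\varepsilon\|y-u\|^2$ for all $u,y\in S\cap(x+\delta B)$. This implies (ii) and completes the proof of Theorem 1.1. □

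**3.3. Consequences and examples.** Connectedness can be replaced by a global form of nondegeneracy.

**Corollary 3.1.** *Let $S$ be closed and $\kappa_S=0$ on $S$. Suppose that for every $y\in S$ and $R>0$ there is $\theta\in[0,1)$ such that $\underline Dd_S(x;y-x)\le\theta\|y-x\|$ for all $x\in S\cap(y+RB)$. Then $S$ is convex.*

**Proof.** Use the hypothesis with radius $2R$, then Lemma 2.2, and then Proposition 3.1 with $N=y+RB$ and $\sigma=R$. □

Under (1.1) one can take $\theta=0$, and Lemma 2.2 gives $\kappa_S=0$. Thus the corollary contains the tangential criteria of [15].

**Corollary 3.2.** *If $S$ is closed, $x\in S$ and $\theta_S(x)<1$, then*
$$\limsup_{\substack{u,y\to x\\u,y\in S,\ u\ne y}}\frac{D^\circ d_S(u;y-u)}{\|y-u\|^2}=\lim_{\delta\to+0}\ \sup_{u\in S\cap(x+\delta B)}\kappa_S(u).$$

**Proof.** The inequality $\ge$ follows from (2.2). Suppose that the right-hand side is less than a finite number $\kappa$. The estimate of Lemma 3.1 shows that $\theta_S(x)=0$. So the lemma applies with arbitrarily small $\theta>0$, and the left-hand side is at most $\kappa$. □

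**Remark 3.1.** Three nonconvex connected sets in the Euclidean plane show the limits of Theorem 1.1.

1. A circle has $\theta_S=0$ and satisfies (1.2) and (1.3) with $O$ in place of $o$.
2. The set $\{x_2\ge-\varepsilon|x_1|\}$ satisfies (1.2) everywhere and has $\theta_S\le2\varepsilon$. So in (ii) it is not enough that $\theta_S$ be small. The same set shows that the Clarke cone in (iii) cannot be replaced by the Bouligand cone.
3. Let $g$ be the Cantor function, extended by constants to $\mathbb R$, and let $S$ be the epigraph of $f(t):=-\int_0^tg$. Then $\theta_S=0$, and $S$ is locally a half-plane at boundary points that do not lie over the Cantor set. If $t$ is in the Cantor set and $h=2\cdot3^{-n}$, then $f(t+h)+f(t-h)-2f(t)\le-6^{-n}$, so there is no nonzero proximal normal at $(t,f(t))$. Thus every proximal normal supports $S$ near its base point. Hence (v), unlike the second-order conditions in (ii)–(iv), cannot be made pointwise.

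**Remark 3.2.** In (v) we ask for one norming functional of $z-u$. For a smooth norm it is unique. For a nonsmooth norm, even a uniformly convex one, the inequality cannot be required of all norming functionals: it fails for a half-plane touched by a corner of a ball.

## 4. PROOF OF THEOREM 1.2

We need two lemmas. The first shows that an epi-Lipschitz set becomes nondegenerate after renorming.

**Lemma 4.1.** *Let $\kappa_S=0$ on $S$ and let $x\in S$. Suppose that there are a closed subspace $L$, a nonzero vector $c\in L$, numbers $\varepsilon,t_0>0$ and a neighborhood $V$ of $x$ such that $S\cap V\subset x+L$ and*
$$u+t\bigl(c+(L\cap\varepsilon B)\bigr)\subset S\qquad\forall\,u\in S\cap V,\ t\in[0,t_0].$$
*Then $S$ is locally convex at $x$.*

**Proof.** Choose $\ell\in\mathbb X^*$ with $\ell(c)=1$. Put $Pv:=v-\ell(v)c$ and introduce the equivalent norm
$$|v|:=\|Pv\|+\tfrac\varepsilon4|\ell(v)|.$$
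In this proof $d_S$ and $\theta_S$ refer to the new norm. Let $u,y\in S$ be close to $x$, and put $v:=y-u\in L$ and $\alpha:=\|Pv\|/\varepsilon$.

If $\ell(v)<-\alpha$, put $t:=-\ell(v)\in(0,t_0]$. Then $u=y+t(c-Pv/t)$ and $\|Pv/t\|<\varepsilon$. So $S$ contains a neighborhood of $u$ in $x+L$, and $\underline Dd_S(u;v)=0$.

If $\ell(v)\ge-\alpha$, then $v+2\alpha c=\lambda c+Pv$ with $\lambda\ge\alpha$. Hence $u+t(v+2\alpha c)\in S$ for small $t>0$, and
$$\underline Dd_S(u;v)\le|2\alpha c|=\tfrac12\|Pv\|\le\tfrac12|v|.$$

Thus $\theta_S(x)\le1/2$, and Lemma 3.1 applies. □

**Lemma 4.2.** *If $S$ is locally convex at every point of a compact convex set $Q\subset S$, then $Q$ has a convex neighborhood relative to $S$.*

**Proof.** The points of local convexity form a relatively open subset of $S$. So for small $\delta>0$ the closed set $S':=S\cap(Q+\delta B)$ is locally convex at each of its points. The component of $S'$ containing $Q$ is closed, relatively open in $S'$, and locally convex. It is convex by Klee's theorem. □

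**4.1. Sets with interior points.** Let $S$ be as in (a). We may assume that $\mathbb X\ne\{0\}$.

*Step 1. If $K\subset S$ is convex and has nonempty interior, then $S$ is locally convex at every $x\in K$.*

Fix $a\in\operatorname{int}K$ and $\varepsilon>0$ with $a+2\varepsilon B\subset\operatorname{int}K$. Put $e(u):=D^\circ d_S(u;a-u)$. Since $[x,a]\subset S$ and $\kappa_S(x)=0$, formula (2.2) forces $e(x)=0$. Hence $e<\varepsilon$ on a neighborhood of $x$ in $S$.

The convex hull $N$ of the balls $x+\delta B$ and $a+\varepsilon B$ is closed. It is the union of the balls
$$N_t:=(1-t)x+ta+\bigl((1-t)\delta+t\varepsilon\bigr)B,\qquad t\in[0,1].$$
If $t\varepsilon\ge\delta$, then $N_t\subset(1-t)x+t(a+2\varepsilon B)\subset\operatorname{int}S$, so $e=0$ on $N_t$. If $t\varepsilon<\delta$, then $N_t$ lies within distance $\delta(2+\|a-x\|/\varepsilon)$ of $x$. Thus $e<\varepsilon$ on $S\cap N$ when $\delta$ is small. As $e$ vanishes on $a+2\varepsilon B$, we also have $e(u)\le\|a-u\|/2$ on $S\cap N$. Proposition 3.1 now gives $[u,a]\subset S$ for all $u\in S\cap(x+\delta B)$.

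Consequently the closed sets
$$E_n:=\bigl\{a:\ [u,a]\subset S\ \ \forall\,u\in S\cap(x+n^{-1}B)\bigr\}$$
cover $\operatorname{int}K$. By Baire's theorem, some $E_n$ contains a ball $a'+2\varepsilon'B$ with $a'\ne x$. Lemma 4.1 applies with $L=\mathbb X$, $c=a'-x$, radius $\varepsilon'$, $t_0=1$ and $V=x+\min\{\varepsilon',1/n\}B$.

*Step 2.* Fix a closed ball $Q\subset\operatorname{int}S$. For $x\in S$ let $O(x)$ be the interior of the closed set $\{a:[x,a]\subset S\}$. *If $O(x)$ meets $Q$, then $Q\subset O(x)$.*

Otherwise, choose a closed ball $D\subset O(x)\cap Q$ of positive radius at positive distance from the closed set $Q\setminus O(x)$. The drop theorem gives $a\in Q\setminus O(x)$ such that all other points of $\operatorname{co}(D\cup\{a\})$ lie in $O(x)$. Then $\operatorname{co}(D\cup\{a,x\})\subset S$.

By Step 1 and Lemma 4.2, the segment $[x,a]$ has a convex neighborhood relative to $S$. Since $a\in\operatorname{int}S$, this neighborhood contains a ball centered at $a$. So $a\in O(x)$, a contradiction.

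*Step 3.* The set $W:=\{x\in S:\operatorname{co}(Q\cup\{x\})\subset S\}$ is nonempty and closed. Let $x\in W$ and let $a$ be the center of $Q$. By Step 1 and Lemma 4.2, $[x,a]$ has a convex neighborhood relative to $S$. Hence $a\in O(x')$ for all $x'\in S$ near $x$, and $x'\in W$ by Step 2.

Thus $W$ is open in $S$, and so $W=S$. By Step 1, $S$ is locally convex everywhere. Klee's theorem proves (a).

**4.2. Finite-dimensional spaces.** Condition (1.3) does not depend on the norm, so we take $\mathbb X$ to be Euclidean. This condition implies that $\kappa_S=0$ and that $T_S^{\mathrm B}(x)=T_S^{\mathrm C}(x)$. Denote this convex cone by $T(x)$.

By compactness, $\underline Dd_S(u;v)=\operatorname{dist}(v,T(u))$. Upper semicontinuity of $D^\circ d_S$ therefore gives
$$\operatorname{dist}(v,T(u))\le D^\circ d_S(u;v)\to0\qquad\text{as }S\ni u\to x,\quad\text{for each }v\in T(x).\tag{4.1}$$
Let $L(x):=\operatorname{span}T(x)$, $k:=\max_{x\in S}\dim L(x)$ and $\Omega:=\{x\in S:\dim L(x)=k\}$. If $k=0$, all points of $S$ are isolated and $S$ is a singleton. Assume that $k\ge1$. Applying (4.1) to a basis of $L(x)$ contained in $T(x)$, we see that $\Omega$ is open in $S$ and that $L(\cdot)$ is continuous on $\Omega$.

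*Step 1. $S$ is locally convex at each point of $\Omega$.*

Let the point be $0$. Put $L:=L(0)$ and let $\pi$ be the orthogonal projection onto $L$. For $u\in S$ near $0$, the space $L(u)$ is the graph of a linear map $A(u):L\to L^\perp$, where $A$ is continuous and $A(0)=0$.

Take a basis $c_1,\dots,c_k\in T(0)$ of $L$ and put $c_0:=c_1+\dots+c_k$. By (4.1) there are vectors $c_i(u)\in T(u)$ that tend to $c_i$ as $u\to0$. So some closed ball $D$ of $L$ centered at $c_0$ lies in the convex cone generated by the vectors $\pi c_i(u)$, for all $u\in S$ near $0$. For these $u$,
$$c+A(u)c\in T(u)\qquad\forall\,c\in D.$$

These vector fields are continuous and uniformly bounded near $0$. By Nagumo's theorem and continuation of solutions, there is $t_0>0$ such that for every $c\in D$ and every $u\in S$ near $0$ the problem
$$\gamma'=c+A(\gamma)c,\qquad\gamma(0)=u,$$
has a solution $\gamma:[0,t_0]\to S$. Write $\gamma(t)=u+tc+f(t)$ with $f(t)\in L^\perp$.

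The linear map $w\mapsto w-\pi w-A(\gamma(t))\pi w$ vanishes on $T(\gamma(t))$. Applying it to $\gamma(t+h)-\gamma(t)$ and using (1.3) at $\gamma(t)$, we get
$$f(t+h)-f(t)-hf'(t)=o(h^2).$$
By Schwarz's theorem $f$ is affine. Hence $S$ contains the $k$-dimensional compact convex set
$$G(u):=\bigl\{u+t(c+A(u)c):\ c\in D,\ 0\le t\le t_0\bigr\}.$$

The point $q:=t_0c_0/2$ is interior to $G(0)$ relative to $L$. Since $k$ is maximal, $T(q)=L$. For $u\in S$ near $0$, let $q(u)\in G(u)$ be the point with parameters $t=t_0/2$ and $c=c_0-2\pi u/t_0$. Then $q(u)-q\in L^\perp$, and $q(u)\to q$ as $u\to0$. Condition (1.3) at $q$ gives
$$\|q(u)-q\|=\operatorname{dist}(q(u)-q,L)=o(\|q(u)-q\|^2).$$
So $q(u)=q$ for all $u\in S$ near $0$.

For these $u$ we have $G(u)\subset q+T(q)=L$. Thus $u\in L$ and $u+tD\subset S$ for $0\le t\le t_0$. Lemma 4.1 shows that $S$ is locally convex at $0$.

*Step 2.* Fix a $k$-dimensional compact convex set $G\subset S$, for instance $G(0)$. The set $W:=\{x\in S:\operatorname{co}(G\cup\{x\})\subset S\}$ is nonempty and closed. For $x\in W$, the compact convex set $\operatorname{co}(G\cup\{x\})$ has dimension at least $k$, so it lies in $\Omega$. By Step 1 and Lemma 4.2, $W$ is open in $S$. Hence $S=W=\Omega$, and Klee's theorem proves (b).

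**4.3. The counterexample.** We join two compact convex sets of Hilbert cube type whose spans are dense in the same subspace.

Let $(e_n)_{n\ge1}$ be a normalized basic sequence in $\mathbb X$, with closed linear span $E$. For $j\ge1$ put $\lambda_j:=\frac12+\frac1{4j}$ and $f_j:=\sum_n\lambda_j^ne_n$, so that $\|f_j\|\le3$. Define
$$K_1:=\Bigl\{\sum_na_ne_n:\ |a_n|\le4^{-n}\Bigr\},\qquad K_2:=\Bigl\{\sum_jc_jf_j:\ |c_j|\le2^{-j}\Bigr\},\qquad S:=K_1\cup K_2.$$
The sets $K_1$ and $K_2$ are compact, convex and symmetric. Hence $S$ is compact and connected.

Both sets span dense subspaces of $E$. For $K_2$, suppose that $\varphi\in E^*$ annihilates every $f_j$. Then the zeros of the analytic function $\sum_n\langle\varphi,e_n\rangle\lambda^n$, $|\lambda|<1$, accumulate at $1/2$, so $\varphi=0$.

If $c_i$ is the first nonzero coefficient in $\sum_jc_jf_j\in K_2$, then the $n$th coordinate of this vector is $c_i\lambda_i^n(1+o(1))$. Its modulus exceeds $4^{-n}$ for large $n$. Therefore $K_1\cap K_2=\{0\}$. The segment from $e_1/4\in K_1$ to $f_1/2\in K_2$ is connected and misses $0$, so it is not contained in $S$. Thus $S$ is not convex.

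Near any nonzero $x\in S$, the set $S$ coincides with $K_1$ or with $K_2$. So $\theta_S(x)=0$ and the required local inclusion holds at $x$.

It remains to consider the origin. Given $v\in E$ and $\varepsilon>0$, choose $\mu>0$ and $k_i\in K_i$ with $\|v-\mu k_i\|<\varepsilon$ for $i=1,2$. If $u\in K_i$ and $0<t\le1/\mu$, then $u+t\mu(k_i-u)\in K_i$, and so
$$d_S(u+tv)\le t(\varepsilon+\mu\|u\|).$$
Hence $D^\circ d_S(0;v)=0$, and $S\subset E\subset T_S^{\mathrm C}(0)$. This proves (c) and completes the proof of Theorem 1.2. □

## 5. CONVEXITY OF IMAGES UNDER EMBEDDINGS: SECOND-ORDER CONDITIONS

Let $C\subset\mathbb X$ be a nonempty closed convex set, and let $T_C(x)$ be the closed cone generated by $C-x$. We do not assume that $C$ has interior points.

**Assumption 5.1.** The mapping $F$ takes values in a Banach space $\mathbb Y$ and is of class $C^1$ on a neighborhood of $C$. It maps $C$ homeomorphically onto a closed set, and $F'(x)$ is bounded below for each $x\in C$.

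**Theorem 5.1.** *Under Assumption 5.1, the set $F(C)$ is convex if and only if, for each $x\in C$,*
$$\operatorname{dist}\bigl(F(u)-F(x),\,F'(x)T_C(x)\bigr)=o(\|u-x\|^2)\qquad\text{as } C\ni u\to x.\tag{5.1}$$

**Proof.** The set $S:=F(C)$ is closed and connected. Fix $x\in C$. As $u,u'\to x$ in $C$,
$$F(u')-F(u)-F'(u)(u'-u)=o(\|u'-u\|),$$
and $\|F(u')-F(u)\|$ is bounded above and below by positive multiples of $\|u'-u\|$. Since $[u,u']\subset C$, we have $F'(u)(u'-u)\in T_S^{\mathrm B}(F(u))$. Points of $S$ near $F(x)$ are images of points of $C$ near $x$. It follows that $\theta_S(F(x))=0$.

We next check that $T_S^{\mathrm B}(F(x))=F'(x)T_C(x)$. The inclusion $\supset$ follows from the previous paragraph, because the left-hand side is a closed cone. Conversely, let $(F(u_k)-F(x))/t_k\to w$ with $u_k\in C$ and $t_k\to+0$. Then $u_k\to x$ and $\|u_k-x\|=O(t_k)$, so $F'(x)(u_k-x)/t_k\to w$. The cone $F'(x)T_C(x)$ is closed because $F'(x)$ is bounded below. Hence it contains $w$.

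If $S$ is convex, the distance in (5.1) is therefore zero. Conversely, (5.1) gives statement (ii) of Theorem 1.1 for $S$. □

If $F$ is twice Fréchet differentiable at the points of $C$, then (5.1) becomes
$$\operatorname{dist}\Bigl(F'(x)h+\tfrac12F''(x)(h,h),\ F'(x)T_C(x)\Bigr)=o(\|h\|^2)\qquad\text{as }h\to0,\ x+h\in C.$$
This condition involves only $C$ and the second-order Taylor polynomial of $F$ at $x$. So, under Assumption 5.1, the question raised in the introduction has a positive answer.
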